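\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]

\title{One Null Distribution for All Degrees of Freedom:\\ Family-wise Error Control in the Normal Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parametric bootstrap joint testing procedure of Vandekar et al.\ simulates a diagonal Wishart null distribution from model residuals. The simulation can be reused for other hypotheses, but only for those with the same degrees of freedom. We ask whether this restriction can be removed. The obvious conversion, which matches marginal \emph{p}-values, can give a family-wise error rate (FWER) arbitrarily close to one. We prove that a different conversion is always conservative: for every correlation matrix, the effective number of tests at a fixed value of the chi-squared statistic is nonincreasing in the degrees of freedom. A spherical version of this inequality gives a procedure that needs only one simulation, on one degree of freedom. For independent subjects with a common normal error distribution, a test on $k$ degrees of freedom, and $r\ge 4k$ residual degrees of freedom, its FWER is at most $\alpha+4(k/r)\log(r/k)$, apart from Monte Carlo error. This bound holds for every covariance matrix and any number of tests. For fixed $k$ and $\alpha\le1/2$, the critical value is to first order no larger than the diagonal Wishart critical value with known covariance, provided the latter diverges and is $o(r)$.

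\medskip\noindent
\emph{Keywords:} Hypothesis testing; FWE control; Multivariate chi-squared distribution
\end{abstract}

\section{Introduction}

An imaging study usually fits one linear model at each of $V$ brain locations and then asks several questions of it. A covariate is tested on one degree of freedom, a diagnostic factor on a few, and a spline interaction on more. Each question produces an image of F-statistics that must be corrected for multiple comparisons. Corrections that use the dependence between locations are more powerful than the Bonferroni procedure, but they require an expensive simulation.

Vandekar et al.\ (2017) proposed the parametric bootstrap joint (PBJ) procedure to reduce this cost. Its null distribution is the diagonal of a singular Wishart matrix, with correlations estimated from the residuals of the full model. They point out that one simulation therefore serves all hypotheses having the same degrees of freedom. Their own examples use 1, 3, 4 and 9 degrees of freedom. Can the null distribution on one degree of freedom, which is the cheapest to simulate, serve for all of them?

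It is tempting to find the marginal \emph{p}-value threshold on one degree of freedom and apply it to every test. This treats the effective number of tests as a property of the correlation matrix alone, as is common in genetics (Cheverud, 2001; Nyholt, 2004). We show that the resulting family-wise error rate (FWER) can approach one. However, if the effective number of tests is read at the same \emph{value of the statistic}, it can only decrease when degrees of freedom are added. Writing $Z^{(k)}$ for the diagonal Wishart vector on $k$ degrees of freedom, we prove
\begin{equation}\label{eq:main}
\P\Big(\max_v Z^{(k)}_v>c\Big)\le
\frac{\P(\chi^2_k>c)}{\P(\chi^2_1>c)}\;\P\Big(\max_v Z^{(1)}_v>c\Big)
\end{equation}
for every correlation matrix, every $k$ and every $c$. The closest result we know is asymptotic. In the formulas of Worsley (1994) for smooth stationary chi-squared fields, the two sides of \eqref{eq:main} have the same leading term as $c\to\infty$. The exact inequalities of Royen (2014, 2015) compare different correlation matrices on the same degrees of freedom. To our knowledge, \eqref{eq:main} is new.

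In practice the correlations are estimated, and $V$ greatly exceeds the sample size $n$. Recent Gaussian and bootstrap approximations achieve errors near $n^{-1/2}$ for general covariance matrices (Chernozhukov et al., 2026; Lopes and Masini, 2026), and near $n^{-1}$ under further conditions (Koike, 2024). These results allow nonnormal data, but their bounds grow with $\log V$. For normal errors, we obtain a reusable procedure whose FWER exceeds the nominal level by at most $O\{(k/r)\log(r/k)\}$, where $r\ge4k$ is the residual degrees of freedom. This bound does not involve $V$. Rotation tests (Langsrud, 2005) are valid for every $V$ in the same model, but must be simulated again for each hypothesis.

Section \ref{sec:overview} describes the model and the existing procedures. Section \ref{sec:sb} presents the inequality, the new procedure and its finite sample guarantee. Section \ref{sec:power} bounds what is lost by reusing the simulation. Proofs are given in the Supplement.

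\section{Overview of Null Estimation Procedures}\label{sec:overview}

For locations $v=1,\ldots,V$ consider the model
\begin{equation}\label{eq:model}
Y_v=X_0\alpha_v+X_1\beta_v+\epsilon_v\in\R^n,
\end{equation}
where $X=[X_0,X_1]$ is a fixed $n\times m$ matrix of rank $m$ and $X_1$ has $k$ columns. We assume that the rows of $[\epsilon_1,\ldots,\epsilon_V]$ are independent $\mathcal N(0,\Psi)$ vectors with $\Psi_{vv}>0$. The corresponding correlation matrix $\Sigma$ may be singular. Let $r=n-m$ and let $R_A$ be the residual forming matrix of $A$.

The hypothesis $\beta_v=0$ is tested with the F-statistic $F_v$, or equivalently with the partial coefficient of determination
\[
U_v=\frac{Y_v^T(R_{X_0}-R_X)Y_v}{Y_v^TR_{X_0}Y_v}=\frac{kF_v}{r+kF_v}.
\]
We call the choice of $X_1$ within $X$ a \emph{contrast}. The FWER is the probability of rejecting any true hypothesis for a given contrast. Our bounds hold whichever hypotheses are false, so they give strong control.

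\subsection{The effective number of tests}

Let $u_1,\ldots,u_V$ be unit vectors in $\R^d$ with Gram matrix $\Sigma$, and let $G$ be a $d\times k$ matrix of independent standard normal entries. Then $Z^{(k)}_v=\|G^Tu_v\|^2$ is the diagonal of a $\mathcal W_V(k,\Sigma)$ matrix. Write $S_k$ for the survival function of $\chi^2_k$, and $S_{k,\nu}$ for that of the $\mathrm{Beta}(k/2,\nu/2)$ distribution.

\begin{definition}[Effective number of tests]\label{def:eff}
For $c\ge0$ let
\[
Q_k(c)=\P\Big(\max_v\|G^Tu_v\|^2>c\Big),\qquad e_k(c)=\frac{Q_k(c)}{S_k(c)}.
\]
For $k<d$, let $P$ be the orthogonal projection onto a uniformly distributed $k$-dimensional subspace of $\R^d$. The spherical versions are, for $0\le b<1$,
\[
Q^\circ_k(b)=\P\Big(\max_v\|Pu_v\|^2>b\Big),\qquad
e^\circ_k(b)=\frac{Q^\circ_k(b)}{S_{k,d-k}(b)}.
\]
\end{definition}

Both ratios lie between $1$ and $V$. Each is the factor that turns a marginal \emph{p}-value into a single-step adjusted \emph{p}-value. The Bonferroni procedure replaces it by $V$.

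\subsection{Joint testing procedures}

The PBJ procedure transforms each $F_v$ to the $\chi^2_k$ scale and evaluates $Q_k$ using the normalized residuals
\[
w_v=R_XY_v/\|R_XY_v\|
\]
in place of the $u_v$. These vectors lie in the $r$-dimensional residual space and do not depend on the contrast.

The PBJ procedure cannot have a useful guarantee that is uniform in $V$. Its simulated maximum is bounded by a $\chi^2_{rk}$ variable, so its critical value stays bounded as $V\to\infty$ with $n$ fixed. If $\Sigma=I$ and all hypotheses are true, the observed maximum diverges and the FWER tends to one.

The rotation test evaluates $Q_k^\circ$ at $U_v$, using the normalized residuals $R_{X_0}Y_v/\|R_{X_0}Y_v\|$ of the reduced model. These change with the contrast. Table \ref{tab:methods} compares the procedures.

\begin{table}[h]
\centering
\begin{tabular}{l|lll}
Procedure & Residuals & One simulation serves & FWER bound for all $V$\\
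\hline
Rotation & Reduced model & One contrast & $\alpha$\\
PBJ & Full model & Contrasts with equal $k$ & None below 1\\
Procedure \ref{proc:sb} & Full model & All contrasts with $k<r$ & $\alpha+4(k/r)\log(r/k)$
\end{tabular}
\caption{Joint procedures under normal errors. The last bound requires $r\ge4k$.}
\label{tab:methods}
\end{table}

\section{Spherical Bootstrap}\label{sec:sb}

\subsection{Changing the degrees of freedom}

\begin{theorem}\label{thm:mono}
Let $u_1,\ldots,u_V$ be any unit vectors in $\R^d$, and let $1\le l\le k$ be integers.
\begin{enumerate}
\item The function $e_k$ is nondecreasing, and $e_k(c)\le e_l(c)$ for all $c\ge0$.
\item If $k<d$, then $e_k^\circ$ is nondecreasing, and $e^\circ_k(b)\le e^\circ_l(b)$ for all $0\le b<1$.
\end{enumerate}
\end{theorem}

Taking $l=1$ gives \eqref{eq:main}. Thus $e_1(c)S_k(c)$ is a valid adjusted \emph{p}-value for a diagonal Wishart statistic $c$ on any number of degrees of freedom, and it never exceeds the Bonferroni value.

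For Gaussian maxima, monotonicity in the threshold follows from a known formula for the density of the maximum (see Chernozhukov et al., 2015). We adapt that conditioning argument to chi-squared and beta statistics. The comparison between $k$ and $l$ then comes from randomly discarding $k-l$ degrees of freedom at the location of the maximum.

The next theorem shows why the conversion must not be made at equal \emph{p}-values. Let $q_k(p)$ satisfy $S_k\{q_k(p)\}=p$.

\begin{theorem}\label{thm:fail}
Fix $k\ge2$ and $0<\alpha<1$. As $p\to0$,
\[
\sup_{V,\Sigma}\frac{Q_k\{q_k(p)\}}{Q_1\{q_1(p)\}}=\{\log(1/p)\}^{(k-1)/2+o(1)}.
\]
Moreover, there are correlation matrices, whose size depends on $p$, for which $Q_1\{q_1(p)\}\le\alpha$ and $Q_k\{q_k(p)\}\to1$.
\end{theorem}

A \emph{p}-value threshold that controls the FWER on one degree of freedom can therefore give a false rejection with probability close to one on two degrees of freedom, even when $\Sigma$ is known.

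\subsection{Finite sample control of the FWER}

Let $\hat e$ be the function $e_1^\circ$ computed from $w_1,\ldots,w_V$ in the residual space. That is,
\begin{equation}\label{eq:ehat}
\hat e(b)=\frac{\P\{\max_v(w_v^T\theta)^2>b\mid Y\}}{S_{1,r-1}(b)},
\end{equation}
where $\theta$ is uniform on the unit sphere of that space. This function depends on neither the contrast nor $k$.

\begin{procedure}[Spherical bootstrap adjusted \emph{p}-values]\label{proc:sb}
Compute $\hat e$ once. For any contrast with $k<r$:
\begin{enumerate}
\item Compute the statistics $U_v$.
\item Set $\tilde p_v=\inf_{0\le b\le U_v}\hat e(b)\,S_{k,r-k}(b)$.
\item Reject the hypothesis at $v$ if $\tilde p_v\le\alpha$.
\end{enumerate}
\end{procedure}

The marginal \emph{p}-value of $U_v$ is $S_{k,r}(U_v)$. The procedure uses $r-k$ in place of $r$, because it imitates the whole test inside the residual space.

\begin{theorem}\label{thm:fwer}
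Assume model \eqref{eq:model} with normal errors, and let $0<\alpha<1$. For every $V$, every $\Sigma$ and every set of true hypotheses, Procedure \ref{proc:sb} satisfies
\[
\mathrm{FWER}\le\alpha+4\,\frac kr\log\frac rk\qquad\text{if }r\ge4k.
\]
For all $r>k$ it also satisfies $\mathrm{FWER}\le2\alpha+k/r$.
\end{theorem}

In particular, the procedure controls the FWER asymptotically whenever $k/r\to0$, however fast $V$ grows.

The proof does not compare the sample correlation matrix with $\Sigma$. It compares the procedure with the rotation test. That test averages over all $k$-dimensional subspaces of the range of $R_{X_0}$, whereas the full model residuals reveal only the subspaces orthogonal to the one being tested. We show that the two averages are close for any event. For $k=1$ this is the concentration of the spherical Radon transform proved by Klartag and Regev (2011), and we follow their spectral approach. The second bound uses the symmetry argument behind the factor of two for the jackknife+ (Barber et al., 2021).

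\subsection{Estimating the null distribution}

For large $k$ the numerator of \eqref{eq:ehat} is needed far into its tail, where direct sampling is inefficient. We instead condition on the location of the maximum. This idea is related to the importance sampler of Naiman and Priebe (2001) and to the discrete local maxima of Taylor et al.\ (2007).

\begin{procedure}[Spherical bootstrap null estimation]\label{proc:null}
Keep one copy of any residual vectors that agree up to sign, and let $V$ denote the number that remain. For $i=1,\ldots,B$:
\begin{enumerate}
\item Draw a location $v$ uniformly. Draw a uniform unit vector $y$ in the residual space orthogonal to $w_v$.
\item Compute $\rho_j=w_j^Tw_v$ and $\eta_j=w_j^Ty$ for $j\ne v$.
\item Let $T=\max_{j\ne v}|\eta_j|/(1-\rho_j\sgn\eta_j)$, with $T=0$ if $V=1$. Store $\tau_i=T^2/(1+T^2)$.
\end{enumerate}
Estimate $\hat e$ by
\[
\hat e_B(b)=\frac VB\sum_{i=1}^B\min\Big\{1,\frac{S_{1,r-1}(\tau_i)}{S_{1,r-1}(b)}\Big\}.
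\]
\end{procedure}

Each draw takes $O(nV)$ operations, and only $B$ numbers are stored. We show in the Supplement that, given the data, $\hat e_B(b)$ is unbiased with relative variance at most $V/\{B\hat e(b)\}$. This bound depends on how conservative the Bonferroni procedure is, and not on how small the tail probability is. For $\delta\le1/2$, adding $V\sqrt{\log(1/\delta)/(2B)}$ to $\hat e_B$ preserves Theorem \ref{thm:fwer} with both bounds increased by $\delta$.

\section{FWER and Power Results}\label{sec:power}

\subsection{The critical value}

We first compare Procedure \ref{proc:sb} with the diagonal Wishart critical value computed from the true $\Sigma$ and the correct degrees of freedom.

\begin{theorem}\label{thm:power}
Assume model \eqref{eq:model} with normal errors. Fix $k$, $0<\alpha\le1/2$ and $\varepsilon>0$. Let $V$ and $\Sigma$ vary with $r$, and define $c^*$ by $Q_k(c^*)=\alpha$. If $c^*\to\infty$ and $c^*/r\to0$, then with probability tending to one Procedure \ref{proc:sb} rejects every hypothesis with $kF_v\ge(1+\varepsilon)c^*$.
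\end{theorem}

The Bonferroni procedure does not have this property, since adding nearly duplicate locations raises its critical value without bound while barely changing $c^*$.

\subsection{The attained FWER}

When the image consists of independent regions of low rank, \eqref{eq:main} is also nearly an equality on the probability scale. The regions may contain any number of voxels.

\begin{theorem}\label{thm:block}
Suppose $\Sigma$ is block diagonal and each block has rank at most $d$. For $c>0$ put $\bar p=e_1(c)S_k(c)$ and $\delta=(k-1)(d-1)^2/c$. Then
\[
1-\exp\{-(1-\delta)\bar p\}\le Q_k(c)\le\bar p.
\]
\end{theorem}

For fixed $k$ and $d$, the lower bound at $\bar p=0.05$ tends to $1-e^{-0.05}\approx0.0488$ as $c\to\infty$. This is the FWER that the Bonferroni procedure attains for many independent tests.

\section{Discussion}

The diagonal Wishart null distribution can be reused across degrees of freedom. The quantity to carry over is the effective number of tests at the observed value of the statistic. Under normal errors, the spherical form of this rule has an error bound that involves only $k/r$. In particular, the rank deficiency of the residual correlation matrix is no obstacle to FWER control.

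There are several limitations. The finite sample result uses the rotational invariance of normal errors, so it does not cover skewed data or a transformation estimated at each voxel. It applies to each contrast separately, and joint control over several contrasts requires dividing $\alpha$ among them. We have not optimized the constant in Theorem \ref{thm:fwer}, and we do not know whether the logarithm is needed. Our results are theoretical, and we report no simulations or timings.

Finally, validity holds for growing $k$, but the power result assumes that $k$ is fixed. As $k\to\infty$ with $\Sigma$ fixed, the standardized diagonal Wishart vector becomes normal with correlations $\Sigma_{vj}^2$. It would be interesting to know whether a null distribution built from these squared correlations is valid for every $k$.

\pagebreak
\begin{center}\textbf{\large Supplementary material}\end{center}
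\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary proofs}

\subsection{Changing the degrees of freedom}

Deleting a vector that equals another up to sign changes none of the quantities in Definition \ref{def:eff}, so we assume there are no such pairs. Let $Z_v$ denote $\|G^Tu_v\|^2$ in the Gaussian case and $\|Pu_v\|^2$ in the spherical case.

We may take $P=G(G^TG)^{-1}G^T$. For $j\ne v$ the matrix $u_vu_v^T-u_ju_j^T$ is nonzero and has trace zero, so $Z_v-Z_j$ is a rational function of $G$ that is not identically zero. Ties therefore have probability zero. Summing over the location of the maximum gives
\begin{equation}\label{eq:palm}
e_k(c)=\E\{W_k(Z_1)\mid Z_1>c\},\qquad
W_k(x)=\sum_v\P(Z_j\le Z_v\text{ for all }j\mid Z_v=x),
\end{equation}
and the same formula holds for $e_k^\circ$ with the spherical $Z_v$.

\begin{lemma}\label{lem:W}
In both cases $W_k$ has a nondecreasing version.
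\end{lemma}

\begin{proof}
Fix $v$ and write $u_j=\rho_ju_v+\tilde u_j$ with $\tilde u_j\perp u_v$.

In the Gaussian case the vectors $G^T\tilde u_j$ are independent of $G^Tu_v$, and their joint law is invariant under orthogonal maps of $\R^k$. We may therefore condition on $G^Tu_v=(\sqrt x,0,\ldots,0)^T$. Let $\eta_j$ be the first coordinate of $G^T\tilde u_j$, and let $\zeta_j$ be the sum of squares of the others. The event $Z_j\le x$ becomes
\begin{equation}\label{eq:gauss}
(\rho_j+\sigma\eta_j)^2+\sigma^2\zeta_j\le1,\qquad\sigma=x^{-1/2}.
\end{equation}

In the spherical case, if $Z_v=x\in(0,1)$ then $Pu_v/\|Pu_v\|=\sqrt x\,u_v+\sqrt{1-x}\,y$ for a unit vector $y\perp u_v$. The orthogonal complement of this vector in the range of $P$ is a $(k-1)$-dimensional subspace $L$, which is orthogonal to $u_v$ and $y$. The orthogonal maps fixing $u_v$ act transitively on such pairs $(y,L)$. Hence $(y,L)$ is uniformly distributed and independent of $Z_v$. With $\eta_j=y^Tu_j$ and $\zeta_j$ the squared length of the projection of $u_j$ onto $L$, the event $Z_j\le x$ becomes
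\begin{equation}\label{eq:sphere}
(\rho_j+\sigma\eta_j)^2+(1+\sigma^2)\zeta_j\le1,\qquad\sigma=\sqrt{(1-x)/x}.
\end{equation}

In each case the joint law of the $(\eta_j,\zeta_j)$ does not depend on $x$, and the left side is convex in $\sigma$. The inequality holds at $\sigma=0$, by Bessel's inequality in the case of \eqref{eq:sphere}. So if it holds at some $\sigma>0$, it holds on $[0,\sigma]$. Since $\sigma$ decreases in $x$, each term of $W_k$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
By \eqref{eq:palm} and Lemma \ref{lem:W}, $e_k$ and $e_k^\circ$ are nondecreasing.

Let $l<k$, and let $O$ be a uniformly distributed $k\times l$ matrix with orthonormal columns, independent of $G$. Then $GO$ is a $d\times l$ standard normal matrix. If $v^*$ maximizes $\|G^Tu_v\|$, then
\[
\max_v\|(GO)^Tu_v\|^2\ge\|O^TG^Tu_{v^*}\|^2=D\max_v\|G^Tu_v\|^2,
\]
where $D\sim\mathrm{Beta}\{l/2,(k-l)/2\}$ is independent of $G$. Thus $Q_l(c)\ge\E Q_k(c/D)$. For $V=1$ this is an equality, so $S_l(c)=\E S_k(c/D)$. Because $c/D\ge c$,
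\[
Q_l(c)\ge\E\{e_k(c/D)S_k(c/D)\}\ge e_k(c)\,\E S_k(c/D)=e_k(c)S_l(c).
\]

In the spherical case, choose a uniform $l$-dimensional subspace of the range of $P$. It is uniform in $\R^d$, and projecting onto it multiplies $\|Pu_{v^*}\|^2$ by an independent variable with the law of $D$. The inequality $Q_k^\circ(b/D)\ge e_k^\circ(b)S_{k,d-k}(b/D)$ follows from monotonicity when $b/D<1$, and both tail probabilities vanish otherwise. The same calculation completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Write $t_k=\sqrt{q_k(p)}$ and $t=t_1$. From $S_k(x^2)\sim C_kx^{k-2}e^{-x^2/2}$ we obtain
\begin{equation}\label{eq:shift}
t^2\sim2\log(1/p),\qquad t_k-t=\{(k-1)\log t+O(1)\}/t.
\end{equation}
By \eqref{eq:main} and $t_k\ge t$,
\[
Q_k(t_k^2)\le Q_1(t^2)\,S_k(t_k^2)/S_1(t_k^2)=Q_1(t^2)\,O(t^{k-1}),
\]
uniformly in $V$ and $\Sigma$. This is the upper bound.

For the lower bound fix $a>0$. Consider a block of $h$ locations with common correlation $1-\omega^2$, where $\omega=a/\sqrt{2\log h}$ and $h$ is large. Its statistics are $\|\sqrt{1-\omega^2}\,\xi_0+\omega\xi_i\|^2$, for independent standard normal $\xi_0,\ldots,\xi_h\in\R^k$. As $h\to\infty$, both $\omega\max_{i\ge1}\|\xi_i\|$ and $\omega\max_{i\ge1}\xi_i^T\xi_0/\|\xi_0\|$ converge to $a$ in probability. The largest statistic therefore converges to $(\|\xi_0\|+a)^2$. For $J$ independent blocks and $x>a$,
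\begin{equation}\label{eq:cone}
Q_k(x^2)\to1-[1-S_k\{(x-a)^2\}]^J\quad\text{as }h\to\infty,
\end{equation}
and the same holds with $1$ in place of $k$.

Fix $0<s<1$ and take $a=(1-s)t$. Put $\pi_k=S_k\{(t_k-a)^2\}$ and $\pi_1=S_1(s^2t^2)$. By \eqref{eq:shift},
\[
\pi_k/\pi_1\asymp t^{k-1}\exp\{-st(t_k-t)\}\asymp t^{(k-1)(1-s)}.
\]
Taking $J=1$ in \eqref{eq:cone} proves the lower bound, since $s$ is arbitrary.

Now take $J=\lfloor\alpha/\pi_1\rfloor$. For small $p$ we have $J\ge2$, so $1-(1-\pi_1)^J<\alpha$. Also $J\pi_k\to\infty$, so $1-(1-\pi_k)^J\to1$. Choosing $h$ large enough for each $p$ proves the last claim.
\end{proof}

\subsection{Finite sample control}

Let $r>k$, $N=r+k$ and $\lambda=k/r$. Let $L$ be a uniform $k$-dimensional subspace of $\R^N$, with projection $P_L$. Given $L$, let $L'$ be a uniform $k$-dimensional subspace of $L^\perp$. The pair $(L,L')$ is exchangeable, so
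\[
Kf(L)=\E\{f(L')\mid L\}
\]
defines a self-adjoint contraction on square integrable functions of $L$. Let $\mathcal H_1$ consist of the functions $\tr(AP_L)$ with $A$ symmetric and $\tr A=0$.

The spectrum of $K$ belongs to the classical harmonic analysis of the Grassmann manifold (James and Constantine, 1974). We derive what we need from standard facts about zonal polynomials (Muirhead, 1982, Section 7.2). For a partition $\kappa$ of $j$, $C_\kappa(A)$ is a homogeneous symmetric polynomial of degree $j$ in the eigenvalues of $A$. It is unchanged by adding zero eigenvalues, and it vanishes if $\kappa$ has more parts than $A$ has nonzero eigenvalues. Moreover,
\[
(\tr A)^j=\sum_{\kappa}C_\kappa(A),\qquad
\E\,C_\kappa(AOA'O^T)=\frac{C_\kappa(A)C_\kappa(A')}{C_\kappa(I_r)}.
\]
In the second identity $A,A'$ are symmetric $r\times r$ matrices, $O$ is uniform orthogonal, and $\kappa$ has at most $r$ parts. Finally, if $\kappa$ has at most $k$ parts,
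\begin{equation}\label{eq:mu}
\mu_\kappa:=\frac{C_\kappa(I_k)}{C_\kappa(I_r)}
=\prod_i\prod_{s=0}^{\kappa_i-1}\frac{k-i+1+2s}{r-i+1+2s}.
\end{equation}

\begin{lemma}\label{lem:spec}
If $h\in\mathcal H_1$ then $Kh=-\lambda h$. If $h$ is orthogonal to the constants and to $\mathcal H_1$, then $\|Kh\|_2\le\min(\lambda,3\lambda^2)\|h\|_2$.
\end{lemma}

\begin{proof}
The first claim follows from $\E(P_{L'}\mid L)=\lambda(I-P_L)$.

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in the entries of $P_L$. For symmetric $A$ and a partition $\kappa$ of $j$ with at most $k$ parts, put $f(L)=C_\kappa(AP_L)$. By polarization and the expansion of $\{\tr(AP_L)\}^j$, these functions span $\mathcal P_j$ modulo $\mathcal P_{j-1}$. The averaging identity, applied in $L^\perp$, gives
\[
Kf(L)=\mu_\kappa C_\kappa(A-AP_L).
\]
By homogeneity, the right side differs from $(-1)^j\mu_\kappa f(L)$ by an element of $\mathcal P_{j-1}$.

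It follows by induction that $K$ preserves each $\mathcal P_j$. Being self-adjoint, it also preserves $\mathcal P_j\cap\mathcal P_{j-1}^\perp$, and its eigenvalues there are among the numbers $(-1)^j\mu_\kappa$. Every factor in \eqref{eq:mu} lies in $(0,1)$. For $j\ge2$ the product contains $k/r$ and at least one of $(k+2)/(r+2)$ and $(k-1)/(r-1)$. Hence $\mu_\kappa\le\min(\lambda,3\lambda^2)$. Polynomials are dense by the Stone--Weierstrass theorem, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:tail}
For $h\in\mathcal H_1$ and $x>0$, $\P\{h>2(\sqrt x+x)\|h\|_2\}\le e^{-x}$.
\end{lemma}

\begin{proof}
By scaling, take $h=N\tr(AP_L)$, where the eigenvalues of $A$ satisfy $\sum a_i=0$ and $\sum a_i^2=1$. For a uniform orthonormal basis $\theta_1,\ldots,\theta_N$, the variables $\theta_i^TA\theta_i$ are exchangeable, sum to zero and have variance $2/\{N(N+2)\}$. Summing the first $k$ gives
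\[
\|h\|_2^2=\frac{2krN}{(N-1)(N+2)}\ge\frac{2kr}{N+1}\ge k.
\]
Realize $L$ as the column space of an $N\times k$ standard normal matrix $G$. By invariance, $\E(GG^T\mid L)=NP_L$. For $0\le s<1/2$, Jensen's inequality gives
\[
\log\E e^{sh}\le\log\E e^{s\tr(AGG^T)}=-\frac k2\sum_i\log(1-2sa_i)\le\frac{ks^2}{1-2s}.
\]
The last step uses $-\log(1-y)\le y+y^2/\{2(1-|y|)\}$. The Chernoff bound for this moment generating function is $\P(h>2\sqrt{kx}+2x)\le e^{-x}$ (Boucheron et al., 2013, Section 2.4). The claim follows from $\|h\|_2\ge\sqrt k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fwer}]
Let $H_0$ be the set of true hypotheses, which we may assume is nonempty. Restricting the maximum in \eqref{eq:ehat} to $H_0$ only lowers the adjusted \emph{p}-values. We may therefore discard all other locations.

Identify the range of $R_{X_0}$ with $\R^N$, and put $u_v=R_{X_0}\epsilon_v/\|R_{X_0}\epsilon_v\|$. If $L$ is the range of $R_{X_0}-R_X$, then
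\[
U_v=\|P_Lu_v\|^2,\qquad w_v=(I-P_L)u_v/\sqrt{1-U_v}.
\]
The joint law of the $u_v$ is invariant under orthogonal maps of $\R^N$, and the procedure is unchanged when the $u_v$ and $L$ are rotated together. So the FWER is unchanged if $L$ is uniform and independent of the $u_v$. We take it to be so, and condition on the $u_v$.

Let $M(L)=\max_v\|P_Lu_v\|^2$. For $L'\subset L^\perp$ we have $\|P_{L'}w_v\|\ge\|P_{L'}u_v\|$. Part 2 of Theorem \ref{thm:mono}, applied to the $w_v$ in $L^\perp$, gives for every $b$
\[
\hat e(b)S_{k,r-k}(b)\ge\P\Big(\max_v\|P_{L'}w_v\|^2>b\Bigm|L\Big)\ge\P\{M(L')>b\mid L\}.
\]
The last expression is nonincreasing in $b$. A false rejection therefore implies that $L$ belongs to
\[
\mathcal B=\big\{L:\P\{M(L')>M(L)\mid L\}\le\alpha\big\}.
\]

For the first bound let $\lambda\le1/4$, and put $x=\log(1/\lambda)$ and $\beta=\alpha+\lambda(\sqrt x+x+1)$. If $\beta\ge1$ the bound is trivial. Otherwise, since $M(L)$ has a continuous distribution, there is a set $\mathcal A=\{M>b_0\}$ of probability $\beta$. On $\mathcal B\setminus\mathcal A$ we have $M(L)\le b_0$, and hence $K1_{\mathcal A}(L)\le\alpha$.

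Write $1_{\mathcal A}=\beta+h+h'$, where $h\in\mathcal H_1$ and $h'$ is orthogonal to the constants and to $\mathcal H_1$. Both $h$ and $h'$ have norm at most $1/2$. By Lemma \ref{lem:spec},
\[
K1_{\mathcal A}=\beta-\lambda h+Kh',\qquad\|Kh'\|_2\le3\lambda^2/2.
\]
So $K1_{\mathcal A}\le\alpha$ implies $h>\sqrt x+x$ or $Kh'\le-\lambda$. The first event has probability at most $\lambda$ by Lemma \ref{lem:tail}. The second has probability at most $9\lambda^2/4$ by Chebyshev's inequality. Since $x\ge\log4$,
\[
\P(\mathcal B)\le\alpha+\lambda(\sqrt x+x+2+9\lambda/4)\le\alpha+4\lambda x.
\]

For the second bound let $\delta=\P(\mathcal B)$. Given $L$, the variable $M(L')$ almost surely has a continuous distribution because $r>k$. Exchangeability then gives
\[
\P(L\in\mathcal B,L'\in\mathcal B)\le2\,\P\{L\in\mathcal B,\ M(L')>M(L)\}\le2\alpha\delta.
\]
By Lemma \ref{lem:spec}, the left side equals $\E(1_{\mathcal B}K1_{\mathcal B})\ge\delta^2-\lambda\delta(1-\delta)$. Hence $\delta\le2\alpha+\lambda$. Averaging over the $u_v$ completes the proof.
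\end{proof}

\begin{proof}[Proof of the claims about Procedure \ref{proc:null}]
Apply \eqref{eq:sphere} to the $w_v$ with $k=1$, so that $\zeta_j=0$. Location $v$ is the maximum at level $x$ exactly when $\sigma|\eta_j|\le1-\rho_j\sgn\eta_j$ for all $j\ne v$. This is equivalent to $x\ge T^2/(1+T^2)$. Thus $W_1=V\Phi$, where $\Phi$ is the distribution function of $\tau_i$ given the data.

By \eqref{eq:palm}, $\hat e(b)=V\,\E\{\Phi(Z)\mid Z>b\}$ for $Z\sim\mathrm{Beta}\{1/2,(r-1)/2\}$. Replacing $\Phi$ by the empirical distribution function $\Phi_B$ gives $\hat e_B$. So $\hat e_B(b)$ is the mean of $B$ independent variables in $[0,V]$ with expectation $\hat e(b)$, and its variance is at most $V\hat e(b)/B$.

For $\delta\le1/2$, the inequality of Massart (1990) gives $\sup(\Phi-\Phi_B)\le\sqrt{\log(1/\delta)/(2B)}$ with probability at least $1-\delta$. On this event the inflated estimate is at least $\hat e(b)$ for every $b$. It then makes no rejection that Procedure \ref{proc:sb} would not make.
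\end{proof}

\subsection{FWER and power results}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $u_v\in\R^d$ have Gram matrix $\Sigma$, and put $t=\sqrt{c^*}$. Since $Q_1(c^*)\le Q_k(c^*)\le1/2$, Gaussian concentration about the median gives
\begin{equation}\label{eq:conc}
Q_1\{(t+x)^2\}\le e^{-x^2/2},\qquad x\ge0.
\end{equation}
In particular $\omega=\E\max_vg^Tu_v\le t+2$, where $g$ is standard normal in $\R^d$.

In an orthonormal basis of the residual space, the $w_v$ have the joint law of $G^Tu_v/\|G^Tu_v\|$, where $G$ is $d\times r$ standard normal. The theorem of Gordon (1988) states that
\[
\P\Big(\min_v\|G^Tu_v\|\le\sqrt{r-1}-\omega-x\Big)\le e^{-x^2/2}.
\]
Taking $x=t$ shows that there are constants $\gamma_r\to1$ such that the event $\Omega=\{\min_v\|G^Tu_v\|^2\ge\gamma_rr\}$ has probability tending to one.

Define $b$ by $rb/(1-b)=(1+\varepsilon)c^*$, so that $kF_v\ge(1+\varepsilon)c^*$ exactly when $U_v\ge b$. Then $b\to0$ and $rb\sim(1+\varepsilon)c^*$. For an independent uniform unit vector $\theta$, the vector $G\theta$ is standard normal. By \eqref{eq:ehat} and \eqref{eq:conc},
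\[
S_{1,r-1}(b)\,\E\{\hat e(b)1_\Omega\}\le Q_1(\gamma_rrb)\le e^{-\varepsilon'c^*}
\]
for some $\varepsilon'>0$ and all large $r$.

For fixed $j$, the density of $r$ times a $\mathrm{Beta}\{j/2,(r-j)/2\}$ variable is proportional to $y^{j/2-1}(1-y/r)^{(r-j)/2-1}$, with a constant that has a finite positive limit. Integrating over $[rb,rb+1]$ for a lower bound, and using $1-y/r\le e^{-y/r}$ for an upper bound, gives
\[
\log S_{j,r-j}(b)=-\{1+o(1)\}rb/2.
\]
Thus $S_{k,r-k}(b)/S_{1,r-1}(b)=e^{o(c^*)}$. By Markov's inequality, $\hat e(b)S_{k,r-k}(b)\to0$ in probability. This quantity bounds $\tilde p_v$ for every $v$ with $U_v\ge b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
The upper bound is \eqref{eq:main}. For the lower bound we may assume $\delta<1$. We first show that $e_k(c)\ge(1-\delta)e_1(c)$ for a single block with vectors in $\R^d$. This is immediate if $d=1$ or $k=1$.

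Otherwise fix $v$ and use the notation of \eqref{eq:gauss}. Let $g$ be the projection of the first column of $G$ onto $u_v^\perp$. Let $\Lambda$ be the sum of the squared lengths of the projections of the other columns. Then $\Lambda\sim\chi^2_{(k-1)(d-1)}$ is independent of $g$, and
\[
\eta_j=g^T\tilde u_j,\qquad\zeta_j\le\Lambda(1-\rho_j^2).
\]
On one degree of freedom, $v$ is the maximum at level $x$ when $g$ lies in
\[
\mathcal C=\{z\in u_v^\perp:|\rho_j+\sigma z^T\tilde u_j|\le1\text{ for all }j\}.
\]
Suppose that $s=1-\Lambda/x>0$ and $g\in s\mathcal C$. Then $\rho_j+\sigma\eta_j=(1-s)\rho_j+sy_j$ for some $|y_j|\le1$. By convexity,
\[
(\rho_j+\sigma\eta_j)^2\le(1-s)\rho_j^2+s=1-(1-s)(1-\rho_j^2)\le1-\sigma^2\zeta_j,
\]
so \eqref{eq:gauss} holds for every $j$.

A change of variables gives $\P(g\in s\mathcal C)\ge s^{d-1}\P(g\in\mathcal C)$ for each fixed $0<s\le1$. Averaging over $\Lambda$ and summing over $v$, we obtain for $x\ge c$
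\[
W_k(x)\ge W_1(x)\,\E(1-\Lambda/x)_+^{d-1}\ge(1-\delta)W_1(x).
\]
The likelihood ratio of $\chi^2_k$ to $\chi^2_1$ is increasing, and $W_1$ is nondecreasing. Hence \eqref{eq:palm} gives
\[
e_k(c)\ge(1-\delta)\E\{W_1(\chi^2_k)\mid\chi^2_k>c\}\ge(1-\delta)e_1(c).
\]

Now let $Q_k^{(i)}$ refer to block $i$. The single block inequality and the union bound give
\[
\sum_iQ_k^{(i)}(c)\ge(1-\delta)\frac{S_k(c)}{S_1(c)}\sum_iQ_1^{(i)}(c)\ge(1-\delta)\bar p.
\]
By independence of the blocks,
\[
Q_k(c)=1-\prod_i\{1-Q_k^{(i)}(c)\}\ge1-\exp\{-(1-\delta)\bar p\}.\qedhere
\]
\end{proof}

\end{document}
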